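# A One-Step Proof of Vovk's Bound for On-Line Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Vovk's bound on the square loss of the Vovk–Azoury–Warmuth algorithm, with the original assumptions and constants. The shortest earlier proofs known to us first bound the regret by a sum of leverages and then bound that sum by a log-determinant. Ours makes one application of Jensen's inequality to a normal random variable whose mean is the algorithm's prediction and whose variance never has to be computed. It uses no mixability theorem, no update formula for inverses or determinants, and no elliptical potential lemma.

## 1 INTRODUCTION

In competitive on-line regression nothing stochastic is assumed about the data, and the learner is judged against the linear function that turns out best in hindsight. The central result of this theory is Vovk's [11] Theorem 1. A typical special case says that, with $n$ predictor variables and all data in $[-1,1]$, a variant of ridge regression guarantees

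$$L_T(\text{Learner})\le L_T(w)+\|w\|^2+n\ln(T+1) \tag{1}$$

for all weight vectors $w$, where $L_T$ is the square loss accumulated over $T$ trials.

The theorem is stated without proof in [11]. Vovk's [12] proof goes through the Aggregating Algorithm. It needs the mixability of the square loss, a substitution function, a calculation of the resulting prediction, and a Gaussian integral. Forster [4] found a shorter proof by matrix algebra, and Azoury and Warmuth [1] gave one based on Bregman divergences (see also Cesa-Bianchi and Lugosi [3], Theorem 11.8, and Gaillard et al. [5]). The simplest proof we know is that of Orabona et al. [8] (see also Orabona [7]), who treat the algorithm as mirror descent with a changing regularizer.

These later proofs all have two stages. The first bounds the regret in terms of certain quadratic forms, the leverages. The second, often called the elliptical potential lemma, bounds the sum of the leverages by a log-determinant. The same lemma appears in recent analyses of related algorithms, such as that of Pai and Zheng [9].

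In this paper we show that the two stages can be replaced by a single estimate, inequality (6) below. We borrow two ideas. One is Vovk's [12] potential, the Gaussian integral of the exponentiated loss. The other is the familiar observation (see [1, 12]) that the algorithm is ridge regression with the unknown current response replaced by 0. Our contribution is to write both the old and the new potential as expectations under the normal distribution belonging to this imaginary response. The new potential is then a moment generating function, and Jensen's inequality bounds the old one. To our knowledge this argument has not appeared before.

## 2 ALGORITHM

At each trial $t=1,2,\ldots$ Nature shows a vector $x_t\in\mathbb R^n$, Learner answers with $p_t\in\mathbb R$, and Nature then reveals a response $y_t\in[-Y,Y]$, where $Y>0$. Vectors are columns and a prime denotes transposition. For a parameter $a>0$, put

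$$A_t:=aI+\sum_{s=1}^t x_sx_s',\qquad b_t:=\sum_{s=1}^t y_sx_s .$$

The algorithm of [11] predicts

$$p_t:=b_{t-1}'A_t^{-1}x_t . \tag{2}$$

It is told neither $Y$ nor the number of trials. The losses of Learner and of a weight vector $w\in\mathbb R^n$ are

$$L_T(\text{Learner}):=\sum_{t=1}^T(y_t-p_t)^2,\qquad L_T(w):=\sum_{t=1}^T(y_t-w\cdot x_t)^2 .$$

We write $Q_t$ for the penalized loss:

$$Q_t(w):=L_t(w)+a\|w\|^2=w'A_tw-2b_t\cdot w+\sum_{s=1}^t y_s^2 .$$

## 3 BOUNDS

We use two textbook facts about the normal distribution.

- Let $Q(w)=w'Aw-2b\cdot w+c$ with $A$ symmetric and positive definite. Then $e^{-Q/2}$ is proportional to the normal density with mean $A^{-1}b$ and covariance $A^{-1}$, and

$$\int_{\mathbb R^n}e^{-Q(w)/2}\,dw=\frac{(2\pi)^{n/2}}{\sqrt{\det A}}\;e^{-\frac12\min Q}. \tag{3}$$

- A linear function $u$ of a normal vector is normal (possibly constant). If $u$ has mean $p$ and variance $v$, then for all real $y$

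$$\mathbf E\,e^{yu}=e^{yp+y^2v/2}. \tag{4}$$

**Theorem 1** (Vovk [11]) *For every $a>0$, every $T$, and every sequence of Nature's moves, the predictions (2) satisfy*

$$
\begin{aligned}
L_T(\text{Learner})&\le\inf_w\left(L_T(w)+a\|w\|^2\right)+Y^2\ln\det\left(I+\frac1a\sum_{t=1}^Tx_tx_t'\right)\\
&\le\inf_w\left(L_T(w)+a\|w\|^2\right)+Y^2\sum_{i=1}^n\ln\left(1+\frac1a\sum_{t=1}^Tx_{t,i}^2\right).
\end{aligned}\tag{5}
$$

*When $\|x_t\|_\infty\le X$ for all $t$, the last term is at most $nY^2\ln(TX^2/a+1)$.*

**Proof.** Dividing the responses and the weights by $Y$ divides every $p_t$ by $Y$ and every term of (5) by $Y^2$, so we may take $Y=1$. Let

$$Z_t:=\int_{\mathbb R^n} e^{-Q_t(w)/2}\,dw .$$

Fix a trial $t$, write $y:=y_t$, $p:=p_t$, $u:=w\cdot x_t$, and let $Q:=Q_{t-1}+u^2$. This is what $Q_t$ would be if $y_t$ were 0, so $Q$ has matrix $A_t$ and vector $b_{t-1}$. Draw $w$ with density proportional to $e^{-Q/2}$. By (2), $u$ is then normal with mean $p$ and some variance $v\ge0$. Since $Q_{t-1}=Q-u^2$ and $Q_t=Q-2yu+y^2$,

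$$
\frac{Z_{t-1}}{Z_t}
=\frac{\mathbf E\,e^{u^2/2}}{\mathbf E\,e^{yu-y^2/2}}
\ge\frac{e^{(p^2+v)/2}}{e^{yp+y^2v/2-y^2/2}}
=\exp\frac{(y-p)^2+(1-y^2)v}{2}, \tag{6}
$$

by Jensen's inequality in the numerator and (4) in the denominator. Drop the nonnegative term $(1-y^2)v$, multiply over $t=1,\ldots,T$, and apply (3), noting that $\min Q_0=0$:

$$L_T(\text{Learner})\le2\ln\frac{Z_0}{Z_T}=\min Q_T+\ln\frac{\det A_T}{\det(aI)} .$$

This is the first line of (5). The second follows, as usual, from Hadamard's inequality: the determinant of a positive definite matrix is at most the product of its diagonal entries ([2], Chapter 2, Theorem 7). The last claim follows from $\sum_t x_{t,i}^2\le TX^2$. ∎

Taking $X=Y=a=1$ gives (1). Only the auxiliary vector $w$ is random in this proof. The data sequence is fixed and arbitrary, so Nature may adapt to Learner's predictions. Both expectations in (6) are finite, being ratios of integrals of the form (3).

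## 4 COMPARISONS

Let $h_t:=x_t'A_t^{-1}x_t$ be the leverage at trial $t$. With all general theory removed, the two-stage proof consists of the inequalities

$$(y_t-p_t)^2\le\min Q_t-\min Q_{t-1}+y_t^2h_t, \tag{7}$$

$$h_t\le\ln\det A_t-\ln\det A_{t-1}. \tag{8}$$

Each needs its own argument. Inequality (7) can be obtained from identities relating $A_t^{-1}$ to $A_{t-1}^{-1}$. Alternatively, one evaluates $Q_t$ and $Q_{t-1}$ at $A_t^{-1}b_{t-1}$, computes how far the first is from its minimum, and bounds the second by its minimum; this is what Lemma 1 of [8] amounts to for quadratics. For (8) one proves the rank-one identity $\det A_{t-1}=(1-h_t)\det A_t$ and applies $h\le-\ln(1-h)$. The stages fit together because two separate matrix calculations produce the same number $h_t$.

The proof in Section 3 performs neither calculation. The same variance occurs in the numerator and the denominator of (6) because both concern the same random variable, and all we use about it is its sign. The determinant enters only at the end, as a normalizing constant. The price is the use of (3) and (4), whereas the two-stage proof needs no integration.

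No precision is lost by this shortcut. The next theorem, which is not needed for Theorem 1, shows that (6) contains both of the known inequalities.

**Theorem 2** *For arbitrary real responses, (6) holds and implies (7) and (8).*

**Proof.** The derivation of (6) did not use $|y|\le1$. The covariance of $w$ there is $A_t^{-1}$, so $v=h_t$. Multiply all responses by a real number $\lambda$. This multiplies $p_t$ by $\lambda$, multiplies $\min Q_t$ and $\min Q_{t-1}$ by $\lambda^2$, and leaves the matrices unchanged. By (3), inequality (6) becomes

$$\lambda^2\Bigl[\min Q_t-\min Q_{t-1}+y_t^2h_t-(y_t-p_t)^2\Bigr]+\Bigl[\ln\det A_t-\ln\det A_{t-1}-h_t\Bigr]\ge0 .$$

Letting $\lambda\to\infty$ gives (7), and $\lambda=0$ gives (8). ∎

In particular, summing (7) recovers the known refinement of (5) whose regret term is $\sum_t y_t^2h_t$.

Among the proofs that use integrals, the closest to ours is Vovk's [12]. The ratio $Z_t/Z_0$ is the total weight of his experts, and our final use of (3) is his. The difference lies in how $Z_t\le e^{-(y_t-p_t)^2/2}Z_{t-1}$ is established. He shows that a suitable prediction exists for every distribution of experts, chooses one by a substitution function, and calculates that for Gaussian weights it equals (2). Inequality (6) replaces these three steps.

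Zhdanov and Vovk [14] compute $Z_t/Z_{t-1}$ exactly, using the density proportional to $e^{-Q_{t-1}/2}$ (see also Zhdanov and Kalnishkan [13]). Under that density the mean of $u$ is the ridge prediction. They obtain an identity for ridge regression and, after a second stage equivalent to (8), a bound with $4Y^2$ in place of $Y^2$ for its clipped version. Qian et al. [10] revisit both this identity and the mixability argument for more general Gaussian priors. Van der Hoeven et al. [6] also evaluate one-step Gaussian integrals, in their analysis of exponential weights with surrogate losses.

## 5 CONCLUSION

The proof shows where the coefficient $Y^2$ in Theorem 1 comes from. Disagreement among the weight vectors about the current response, measured by $v$, helps Learner by at least $v$ and hurts Learner by $y^2v$. The balance is favourable whenever $|y|\le1$, and rescaling turns this threshold into $Y^2$.

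We have treated only the upper bound. The lower bound and the example concerning ridge regression (Theorems 2 and 3 of [11]) are separate results, which we neither use nor reprove.
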